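# The Nonnegative Least-Squares Method Has Exponential Worst-Case Complexity in MPC with Preview for Almost Every Input- and Output-Constrained SISO Plant

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the worst-case iteration count of the nonnegative least-squares method for quadratic programming, equivalently the dual active-set method that adds the most violated constraint, grows with the horizon $N$ in model predictive control. We consider single-input single-output plants with input and output bounds, uniformly positive definite and bounded weights, and preview of references and disturbances. Unless the nonzero poles and zeros of the plant are simple and have a common power, the worst case is $2^{\Theta(N)}$ iterations for every such tuning. This covers the double integrator and the linearized inverted pendulum. The lower bound holds from a cold start on an open set of feasible parameters, in exact arithmetic with zero or sufficiently small tolerance. We also give a controller without preview, with two parameters, on which the method takes exactly $2^{N+1}+N-1$ iterations.**

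***Index Terms*—Optimization algorithms, Predictive control for linear systems, Computational complexity**

## I. Introduction

Linear model predictive control (MPC) can only be run under hard deadlines if the effort of solving its quadratic program (QP) is bounded in advance. For some gradient and interior-point methods such bounds are explicit formulas [1], [2]. For active-set methods they are computed: the certification methods in [3], [4] trace the solver over a parameter set and return the exact worst case for one controller. Arnström, Bemporad and Axehill [5] brought the nonnegative least-squares (NNLS) method of [6], [7] into this framework. They showed that it visits the same working sets as the dual active-set method [8] with the most-violated-constraint rule, which also underlies the solvers DAQP [9] and DAOCP [10]. The motivation for certification is that active-set methods can be exponential. A certificate concerns a single horizon, however, and does not tell whether exponential growth occurs in control.

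The known lower bounds do not tell this either. After the example of Klee and Minty [11] for the simplex method, De Loera, Haddock and Rademacher [12] gave one for Wolfe's minimum-norm-point method. Disser and Mosis [13] recently simulated the simplex method by Wolfe's method, and so obtained the first exponential example for the Lawson–Hanson NNLS algorithm. A bound for all pivot rules is known for convex quadratic maximization [14]. In all of these works the constraint matrix is designed to be difficult. In MPC it is a Toeplitz matrix dictated by the plant, the Hessian is dictated by the tuning, and only vectors vary online. In the other direction, Fujishige, Kitahara and Végh [15] bound the iterations of the Lawson–Hanson algorithm polynomially in the dimension and a circuit imbalance measure, but such measures can grow exponentially with the horizon.

In this paper we show that the constraint matrix need not be designed. Fix any single-input single-output (SISO) plant outside a thin, explicit class, any input and output bounds, and any uniformly positive definite and bounded weights. If references and disturbances are previewed and the tolerance is small enough, the worst-case iteration count is exponential in the horizon (Theorem 1). A plant is covered as soon as its nonzero poles and zeros include a repeated one or two of different modulus. The proof has three parts. First, the constraints of every such plant contain a chain of amplifying stages. Second, three stages can be made to double the number of working-set changes, whatever the signs of their gains. Third, a cold start can be steered into this chain for the given Hessian. The chain is a deformed product in the spirit of [11], [16], and the passage to a limit in which a QP method acts like a simplex method is related to [13].

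## II. Problem formulation

Let $s$ denote the unit delay, and let $a,b$ be coprime real polynomials with $a(0)=1$ and $b(0)\neq0$. Dead time is absorbed by letting $y_t$ be the first output sample that $u_t$ influences. Consider

$$
\begin{aligned}
\underset{u,y\in\mathbb R^N}{\text{minimize}}\quad&\tfrac12\big((u,y)-r\big)^TP\big((u,y)-r\big)\\
\text{subject to}\quad&a(s)y_t=b(s)u_t+w_t,\\
&|u_t|\le u_{\max},\quad |y_t|\le y_{\max},\qquad t=0,\dots,N-1,
\end{aligned}\tag{1}
$$

with $u_{\max},y_{\max}>0$. Signals are zero for $t<0$, and an initial state enters through the first entries of $w$. The parameter $\theta=(r,w)\in\mathbb R^{3N}$ consists of the previewed references and disturbances. With $\mathcal B\subset\mathbb R^{2N}$ the box defined by the bounds, $\theta$ ranges over the polytope

$$
\Theta_0\triangleq\{(r,w):\ r\in2\mathcal B,\ \ w=a(s)y-b(s)u\text{ for some }(u,y)\in\mathcal B\}.
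$$

Problem (1) is feasible throughout $\Theta_0$, and the entries of $\theta$ are bounded independently of $N$.

The eigenvalues of the symmetric matrix $P$ are assumed to lie in $[1/\omega,\omega]$, where $\omega\ge1$ does not depend on $N$. We also allow the bounds on each sample to be multiplied by a weight in $[1/\omega,\omega]$ before they are passed to the solver, so that nothing depends on a choice of units.

*Definition 1:* The plant is *exceptional* if $a(s)b(s)$ divides $1-\mu s^k$ for some real $\mu$ and integer $k\ge1$. Equivalently, its nonzero poles and zeros are simple and have a common $k$th power.

For fixed degrees with $\deg a+\deg b\ge2$, the exceptional plants have measure zero. The sampled double integrator has a repeated pole, and the sampled linearized inverted pendulum has poles of different modulus, so neither is exceptional.

### A. Notation

A *constant* depends only on $a$, $b$ and $\omega$. Let $T$ be the lower triangular Toeplitz matrix of $b/a$, and let $E\triangleq[I\ \ T^T]^T$. Eliminating $y$ from (1) gives the Hessian $H=E^TPE$. We write $\langle g,g'\rangle\triangleq g^TH^{-1}g'$.

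A *row* is one of the $2N$ rows of $E$, multiplied by its weight and regarded as a vector or as a linear functional. Rows of different samples are treated as distinct. To *orient* a row is to choose its sign, that is, to select the upper or the lower bound on its sample. For a set $\mathcal F$ of rows, $\ker\mathcal F$ is their common kernel.

### B. Nonnegative least-squares method

Consider a feasible QP

$$
\underset{x}{\text{minimize}}\ \ \tfrac12x^THx-c^Tx\qquad\text{subject to}\ \ g^Tx\le h_g,\quad g\in\mathcal G.\tag{2}
$$

For a linearly independent $\mathcal W\subseteq\mathcal G$, let $x^{\mathcal W}$ and $\lambda^{\mathcal W}$ solve

$$
Hx+\sum_{g\in\mathcal W}\lambda_g\,g=c,\qquad g^Tx=h_g\quad(g\in\mathcal W).\tag{3}
$$

The *violation* of $g$ at $\mathcal W$ is $g^Tx^{\mathcal W}-h_g$, and $\mathcal W$ is *stationary* if $\lambda^{\mathcal W}\ge0$. By [5, Theorem 1], on a feasible QP the NNLS method produces the same working sets and the same number of iterations as Algorithm 1. We work with this form.

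**Algorithm 1** The NNLS method in terms of multipliers, with tolerance $\epsilon\ge0$.

Start from $\mathcal W=\emptyset$, $\lambda=0$. In each iteration, carry out the step that applies.

1. If $\mathcal W$ is stationary, set $\lambda\leftarrow\lambda^{\mathcal W}$. Stop if no violation exceeds $\epsilon$. Otherwise add a row of largest violation to $\mathcal W$.
2. If $\mathcal W$ is independent but not stationary, move $\lambda$ towards $\lambda^{\mathcal W}$ until a component with $\lambda_g^{\mathcal W}<0$ reaches zero. Remove that row.
3. If $\mathcal W$ is dependent, increase the multiplier of the row just added, keeping $\sum\lambda_gg$ fixed, until a decreasing component reaches zero. Remove that row.

Ties are broken arbitrarily. Step 3 occurs only directly after an addition. The dual objective improves strictly between stationary sets, so none of them recurs [5], [8]. Problem (1) has at most $3^{2N}$ independent working sets, and removals never outnumber additions. Hence Algorithm 1 solves (1) in at most $2\cdot9^N$ iterations.

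## III. Properties of the constraints

This section locates a chain of amplifying stages among the rows of any plant that is not exceptional.

### A. Elementary vectors

Let $V$ be a finite-dimensional real vector space, $\mathcal E$ a finite family of linear functionals on $V$, and $e,f$ two further functionals. A vector $\varphi\ne0$ is *elementary* if the members of $\mathcal E$ that vanish at $\varphi$ have common kernel $\operatorname{span}\{\varphi\}$. If also $e(\varphi)f(\varphi)\ne0$, we call $\varphi$ a *link* with *gain* $f(\varphi)/e(\varphi)$.

The following lemma is a relative of Seymour's theorem on four-point-line minors through two given elements of a matroid [17]. We prove it directly.

*Lemma 1:* Suppose that two links have gains of different modulus. Then there is such a pair $\varphi,\psi$ for which the members of $\mathcal E$ that vanish at both have a two-dimensional common kernel $U$.

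*Proof:* Take a pair for which $\dim U=k+1$ is least, and suppose that $k\ge2$. Choose $p_1,\dots,p_k\in\mathcal E$ that vanish at $\varphi$ and are independent on $U$. Choose $q_1,\dots,q_k$ likewise for $\psi$. By the definition of $U$, all $p_i(\psi)$ and $q_j(\varphi)$ are nonzero.

No link in $U$ is annihilated both by some $p_i$ and by some $q_j$. Indeed, the modulus of its gain would differ from that of $\varphi$ or of $\psi$, and with that vector it would form a pair with a smaller kernel.

Let $U_i\subset U$ be the plane on which $p_l=0$ for all $l\ne i$. It contains $\varphi$ but not $\psi$. The kernel of $q_j$ in $U_i$ is spanned by an elementary vector that is not a link, so it equals the kernel of $e$ or of $f$ in $U_i$. The $q_j$ do not all have the same kernel in $U_i$, since $\psi\notin U_i$. We can therefore write $\varphi=\varphi_i'+\varphi_i''$, with nonzero terms in $U_i$ and $e(\varphi_i')=f(\varphi_i'')=0$, and each $q_j$ annihilates exactly one of the terms. The set $J_i\triangleq\{j:q_j(\varphi_i')=0\}$ is a nonempty proper subset of $\{1,\dots,k\}$.

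These sets are distinct. If $J_i=J_l$ with $i\ne l$, then $e,q_1,\dots,q_k$ all annihilate $\varphi_i'-\varphi_l'$, which is therefore zero. Then $\varphi_i'\in U_i\cap U_l=\operatorname{span}\{\varphi\}$, contradicting $e(\varphi)\ne0$.

A chain of nonempty proper subsets has at most $k-1$ members. So there are $i,l$ and indices $j\in J_i\setminus J_l$, $j'\in J_l\setminus J_i$. The vector $\chi\triangleq\varphi_i'-\varphi_l''$ satisfies

$$
q_j(\chi)=q_{j'}(\chi)=0,\qquad e(\chi)=-e(\varphi),\qquad f(\chi)=f(\varphi),
$$

and $p_m(\chi)=0$ for $m\ne i,l$. These $k$ members of $\mathcal E$ are independent on $U$, because $q_j$ and $q_{j'}$ are independent on $U_i$. Thus $\chi$ is a link whose gain has the same modulus as that of $\varphi$. Since $q_j$ vanishes at both $\chi$ and $\psi$, the pair $\chi,\psi$ contradicts minimality. ∎

### B. Trajectories with different gains

From now on the plant is not exceptional, so $n\triangleq\max(\deg a,\deg b)\ge1$. Take a minimal realization

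$$
\zeta_{t+1}=\Phi\zeta_t+Bu_t,\qquad y_t=C\zeta_t+Du_t,
$$

and set $\Psi\triangleq\Phi-BC/D$. Then $\det(I-s\Phi)=a(s)$ and $\det(I-s\Psi)=b(s)/b(0)$. A step with $u_t=0$ multiplies the state by $\Phi$, and a step with $y_t=0$ multiplies it by $\Psi$. At least one of these matrices is invertible. Inverting the plant only exchanges the names of $u$ and $y$, so up to the end of Lemma 3 we may assume that $\Phi$ is invertible.

Let $v_0$ span the common kernel of $C,C\Phi,\dots,C\Phi^{n-2}$, and let $v\triangleq\Phi^{n-1}v_0\ne0$. For $L\ge n$, let $V_L$ be the space of $L$-step trajectories that start in $\operatorname{span}\{v\}$ and have $u_t=y_t=0$ in their last $n-1$ steps. Such trajectories also end in $\operatorname{span}\{v\}$. Define $e,f$ by $\zeta_0=ev$ and $\zeta_L=fv$, and let $\mathcal E$ consist of the samples $u_t,y_t$.

*Lemma 2:* For some $L$, the space $V_L$ contains two links whose gains have different modulus.

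*Proof:* Suppose not. Two links can be scaled and concatenated. The result is a link, since its zero samples determine each part up to scale and the state at the junction ties the scales together. Its gain is the product of the gains. Comparing $L'$ copies of a link of length $L$ with $L$ copies of a link of length $L'$ gives a number $\rho>0$ such that every link of any length $L$ has gain $\pm\rho^L$.

We next construct links. Replace a suitable member $\Phi^jB$ of the basis $B,\Phi B,\dots,\Phi^{n-1}B$ by $v_0$, so that a basis is again obtained. Consider $n$ steps in which the input that multiplies $\Phi^jB$ is zero. From any state $\zeta$ there is exactly one way to end these steps in $\operatorname{span}\{v_0\}$. The final state is $(\ell\zeta)v_0$, where the covector $\ell$ is nonzero because $\Phi$ is invertible.

Let $S$ be a product of $k\ge0$ factors $\Phi,\Psi$. Impose $u_t=0$ or $y_t=0$ accordingly for $k$ steps, append the $n$ steps just described, and then append $n-1$ zero steps. These conditions define a line in $V_{k+2n-1}$ on which $f=(\ell Sv)e$. Hence

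$$
\ell Sv\in\{0,\pm\rho^{k+2n-1}\}.\tag{4}
$$

The span of all vectors $Sv$ is invariant under $\Phi$ and $BC$. By observability it contains a vector outside $\ker C$, and hence it contains $B$. By controllability it is $\mathbb R^n$. Dually, the covectors $\ell S$ span the dual space.

Choose bases $\{\ell S_i\}$ and $\{S_j'v\}$. By (4), each number $\ell S_i(\rho^{-k}S)S_j'v$ takes at most three values as $S$ and $k$ vary. There are thus only finitely many matrices $\rho^{-k}S$. In particular, $\Phi$ and $\Psi$ are both annihilated by $z^{k'}(z^k-\rho^k)$ for some $k\ge1$ and $k'\ge0$. Both have the cyclic vector $B$, so their characteristic polynomials divide this polynomial. Hence $a$ and $b$ divide $1-\rho^ks^k$. They are coprime, so the plant is exceptional, a contradiction. ∎

### C. A chain of rows

*Lemma 3:* There are constants $L,\Pi,\alpha,\beta$, with $|\alpha|>1$ and $\beta\notin\{0,\alpha\}$, such that the following holds for $N\ge3L$ and $K\triangleq\lfloor N/L\rfloor-2$. There are an independent set $\mathcal F_0$ of rows, coordinates $z_1,\dots,z_K$ on $\ker\mathcal F_0$, and further distinct rows $p_i,q_i$ whose restrictions to $\ker\mathcal F_0$ are

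$$
p_i=\pi_i(z_i-\alpha z_{i-1}),\qquad q_i=\pi_i'(z_i-\beta z_{i-1}),\qquad i=1,\dots,K.\tag{5}
$$

Here $z_0\triangleq0$ and $|\pi_i|,|\pi_i'|\in[1/\Pi,\Pi]$. Moreover, $p_1$ and $q_1$ are not parallel in $\mathbb R^N$.

*Proof:* Lemmas 1 and 2 give a plane $U\subseteq V_L$, cut out by the set $Z$ of all samples that vanish on it, and spanned by links with gains $\alpha',\beta'$ of different modulus. The functionals $e,f$ are coordinates on $U$. Since the links are elementary, two samples restrict to nonzero multiples of $f-\alpha'e$ and $f-\beta'e$.

Divide the horizon into cells $0,\dots,K$ of length $L$ and a tail of length at least $L$. In every cell, set the samples in $Z$ to zero. As the initial state is zero, each cell then carries an element of $U$. The trajectory on the cells is freely parametrized by the states $z_0'v,\dots,z_K'v$ at their ends. Cell $i\ge1$ contains rows that restrict to multiples of $z_i'-\alpha'z_{i-1}'$ and $z_i'-\beta'z_{i-1}'$, and these two rows are not parallel.

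Suppose that one gain, say $\alpha'$, has modulus above one. Set also all samples of cell 0 and the inputs of the tail to zero. This forces $z_0'=0$ and gives (5) with $z_i=z_i'$, $\alpha=\alpha'$ and $\beta=\beta'$.

Otherwise one gain, say $\alpha'$, has modulus below one. Set all samples of the tail to zero. By observability this amounts to $z_K'=0$ and zero inputs in the tail. Numbering the cells backwards gives (5) with $z_i=z_{K-i}'$, $\alpha=1/\alpha'$ and $\beta=1/\beta'$.

In both cases, let $\mathcal F_0$ be a maximal independent subset of the rows that were set to zero. ∎

The next lemma contains all that we need to know about the Hessian.

*Lemma 4:* For every row $p$, the number of rows $g$ with $|\langle g,p\rangle|\ge\langle p,p\rangle$ is bounded by a constant.

*Proof:* With $x=H^{-1}p$ we have

$$
\sum_g\langle g,p\rangle^2\le\omega^2\|Ex\|^2\le\omega^3x^THx=\omega^3\langle p,p\rangle.
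$$

The number in question is therefore at most $\omega^3/\langle p,p\rangle$. Let $p$ belong to time $t$. Let $E\bar x$ be the trajectory whose input and output are the coefficient sequences of $s^ta(s)$ and $s^tb(s)$, truncated to the horizon. By the Cauchy–Schwarz inequality,

$$
\langle p,p\rangle\ge\frac{(p^T\bar x)^2}{\bar x^TH\bar x}\ge\frac{\min(1,b(0)^2)}{\omega^3(\|a\|^2+\|b\|^2)},
$$

where the norms are those of the coefficient vectors. ∎

## IV. Worst-case complexity of the NNLS algorithm

We first build a hard QP of the form (2) from the Hessian $H$ and some of the rows. We then realize it by a parameter in $\Theta_0$.

### A. Selecting the constraints

By (5), the set $\mathcal F_0\cup\{p_1,q_1\}$ has a unique minimal dependent subset $\mathcal C$, which contains $p_1$ and $q_1$. Since these are not parallel, $\mathcal C$ has at least three members and no two of them are parallel. Let $p\in\mathcal C$ maximize $\langle p,p\rangle$. Then

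$$
|\langle g,p\rangle|<\langle p,p\rangle\tag{6}
$$

for every other $g\in\mathcal C$.

Let $\Delta$ be a large constant, subject to two requirements below. Choose indices $1=i_{-1}<i_0<\dots<i_{3m}\le K$, with gaps $\Delta_k\triangleq i_k-i_{k-1}\ge\Delta$, such that (6) holds for $p_{i_k}$ and $q_{i_k}$ for all $k\ge0$. By Lemma 4, this is possible with $m$ at least $K/(3\Delta)$ minus a constant. Hence there is a constant $N_0$ such that

$$
m\ge N/N_0\quad\text{for all }N\ge N_0.\tag{7}
$$

For $k\ge0$, the pair $\{p_{i_k},q_{i_k}\}$ is called *switch* $k$. Let $\mathcal F_1$ consist of the rows $p_i$ whose indices were not chosen, and put

$$
\mathcal J\triangleq(\mathcal F_0\cup\mathcal F_1\cup\{p_1,q_1\})\setminus\{p\}.
$$

This set is independent and has the same span as $\mathcal F_0\cup\mathcal F_1\cup\{p_1\}$. The variables $z_{i_0},\dots,z_{i_{3m}}$ are coordinates on $\ker\mathcal J$, where $z_{i_{-1}}=z_1=0$. With $\tau\triangleq\beta/\alpha\notin\{0,1\}$, the rows $p_{i_k}$ and $q_{i_k}$ restrict there to

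$$
\pi_{i_k}\big(z_{i_k}-\alpha^{\Delta_k}z_{i_{k-1}}\big),\qquad\pi_{i_k}'\big(z_{i_k}-\tau\alpha^{\Delta_k}z_{i_{k-1}}\big).\tag{8}
$$

*The switches.* Put $\Gamma(\xi)\triangleq(2\xi-1-\tau)/(\tau-1)$, so that $\Gamma(1)=-1$ and $\Gamma(\tau)=1$. Table I names the rows of switch $k$ as $g_k^0,g_k^1$. It also defines scales $\kappa_k$, starting from $\kappa_0=1$, and affine functions $l_k^0,l_k^1$.

| switch $k$ | $g_k^0$ | $g_k^1$ | $\kappa_k/\kappa_{k-1}$ | $l_k^0(\xi)$ | $l_k^1(\xi)$ | $d_k$ |
|---|---|---|---|---|---|---|
| $0$ | $p_{i_0}$ | $q_{i_0}$ | – | $-1$ | $1$ | $2$ |
| $1,4,\dots$ | $p_{i_k}$ | $q_{i_k}$ | $\alpha^{\Delta_k}$ | $\xi$ | $\tau\xi$ | $\tau-1$ |
| $2,5,\dots$ | $q_{i_k}$ | $p_{i_k}$ | $\tau\alpha^{\Delta_k}$ | $\xi$ | $\xi/\tau$ | $1/\tau-1$ |
| $3,6,\dots$ | $p_{i_k}$ | $q_{i_k}$ | $(\tau-1)\alpha^{\Delta_k}/2$ | $\Gamma(\xi)$ | $\Gamma(\tau\xi)$ | $2$ |

TABLE I: Data of the switches

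Let $\xi_k\triangleq z_{i_k}/\kappa_k$ for $k\ge0$ and $\xi_{-1}\triangleq1$. Then $l_k^1(\xi_{k-1})-l_k^0(\xi_{k-1})=d_k\xi_{k-1}$. By (8), we can orient $g=g_k^\sigma$ and choose $h_g$ so that, on $\ker\mathcal J$,

$$
g^Tx-h_g=\nu_k^\sigma\operatorname{sign}(d_k)\big(l_k^\sigma(\xi_{k-1})-\xi_k\big),\qquad\frac{\nu_k^\sigma}{|\kappa_k|}\in[1/\Pi,\Pi].\tag{9}
$$

*The remaining rows.* By (8), $p_{i_0}$ is a linear combination of $\mathcal J\cup\{q_{i_0}\}$. Evaluate this identity at a point of $\ker\mathcal F_0$ with $z_1=1$ at which $\mathcal F_1$ and $q_{i_0}$ vanish. There $p_{i_0}$ has modulus $|\pi_{i_0}(\beta-\alpha)\alpha^{i_0-2}|$, and we require $\Delta$ to be so large that this exceeds $2\Pi$. Only $p_1$ and $q_1$ can contribute to the combination, and their values have modulus at most $\Pi$. So one of them lies in $\mathcal J$ and has a coefficient $\gamma$ with $|\gamma|>1$. Call it $q$, and put $\mathcal F\triangleq\mathcal J\setminus\{q\}$. Then

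$$
g_0^0=\gamma q+\gamma'g_0^1\quad\text{on }\ker\mathcal F\tag{10}
$$

for some $\gamma'$.

Orient $q$ so that $\gamma>1$. Orient the other members of $\mathcal C$ so that $p$ is a positive combination of $\mathcal C\setminus\{p\}$. In particular, $q=\gamma''p$ on $\ker\mathcal F$ with $\gamma''>0$. Orient each $g\in\mathcal F\setminus\mathcal C$ so that $\langle g,p\rangle\le0$. Set $h_g=0$ for $g\in\mathcal J$, and let $h_p>0$ be large.

Let $\mathcal G$ consist of $\mathcal F$ and the pairs $\{p,q\}$, switch $0$, …, switch $3m$, taken in this order. The two rows of a pair are *partners*. A *transversal* consists of $\mathcal F$ and one row from each pair. Switch $k$ is in *state* $\sigma$ if the transversal contains $g_k^\sigma$. The construction has four properties.

- **(P1)** Every $g\in\mathcal G\setminus\{p\}$ satisfies $\langle g,p\rangle<\langle p,p\rangle$.
- **(P2)** Every transversal is a basis of $\mathbb R^N$. A row of $\mathcal G$ outside it is a combination of $\mathcal F$, of its rows in earlier pairs, and of the partner of that row. The partner has a positive coefficient.
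- **(P3)** At a transversal containing $p$, the row $q$ is violated. If switch 0 is in state 1, then $g_0^0$ is violated strictly more.
- **(P4)** At a transversal containing $q$, the row $p$ is strictly satisfied.

Property (P1) follows from (6) and the orientations. Property (P2) follows from $q=\gamma''p$ and the triangular form of (9). In (P3), the violation of $q$ is $\gamma''h_p$. By (10), that of $g_0^0$ is $\gamma\gamma''h_p$ plus a term independent of $h_p$, so a large $h_p$ suffices. In (P4), $p^Tx=0<h_p$.

### B. From a cold start to the transversals

Let $\mathrm{QP}(\delta)$ be problem (2) with right-hand side $\delta h$. It is strictly feasible: by (P2), it suffices to give the rows of one transversal, in order, sufficiently negative values. At a transversal all violations are proportional to $\delta$ and independent of $c$, so (P3) and (P4) hold for every $\delta>0$.

*Lemma 5:* There is a vector $c$, independent of $h$, such that the following holds for $\mathrm{QP}(\delta)$ whenever $\delta>0$ and $\epsilon\ge0$ are small enough.

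1) Every transversal is stationary. When a row is added to it, the next iteration removes the partner of that row.
2) Algorithm 1 reaches a transversal that contains $p$.

*Proof:* Let

$$
c\triangleq\Lambda p+\sum_{g\in\mathcal F}g+tq+\sum_{k=0}^{3m}t^{k+2}g_k^0.
$$

By (P2), for $\Lambda=0$ and a small $t>0$, the vector $c$ is a strictly positive combination of every transversal. This remains so for all $\Lambda>0$, because every transversal contains $p$ or $\mathcal C\setminus\{p\}$.

Consider first $\delta=0$. The violation of $g$ at $\emptyset$ is $\Lambda\langle g,p\rangle$ plus a term independent of $\Lambda$. By (3), if $\mathcal W$ is independent and contains $p$, then $\lambda_p^{\mathcal W}$ is $\Lambda$ plus such a term. Using (P1), fix $\Lambda$ so large that $p$ is the unique most violated row at $\emptyset$ and all these $\lambda_p^{\mathcal W}$ are positive. Both facts persist for small $\delta$.

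Each transversal $\mathcal W$ defines a nondegenerate vertex of the polyhedron

$$
\mathcal P\triangleq\Big\{\lambda\ge0:\sum_{g\in\mathcal G}\lambda_gg=c\Big\}.
$$

For $g\notin\mathcal W$, the edge supported on $\mathcal W\cup\{g\}$ also contains the vertex of the transversal in which $g$ replaces its partner, so it ends there. The graph of $\mathcal P$ is connected, and hence $\mathcal P$ has no vertices other than those of the transversals.

For $\delta=0$ and a transversal $\mathcal W$, we have $x^{\mathcal W}=0$, and $\lambda^{\mathcal W}$ is the corresponding vertex. Step 3 then follows an edge, and the partner is the only row whose multiplier reaches zero. By continuity, 1) holds for small $\delta$.

The solution of $\mathrm{QP}(0)$ is $x=0$. If a stationary set $\mathcal W$ of $\mathrm{QP}(0)$ has no violated row, then $x^{\mathcal W}=0$ and $\lambda^{\mathcal W}$ is a vertex of $\mathcal P$, so $\mathcal W$ is a transversal. Every other independent set thus has a negative multiplier or a positive violation at $\delta=0$. As there are finitely many sets, there is an $\eta>0$ such that, for all small $\delta$:

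- every independent set other than a transversal has a negative multiplier or a violation above $\eta$;
- at every independent set, the rows in its span have violations below $\eta$, since these are proportional to $\delta$.

Let $\epsilon\le\eta$. The algorithm adds $p$ first. At a stationary set that is not a transversal it does not stop, and it adds a row outside the span of that set. All working sets are therefore independent until a transversal is reached, and $p$ is not removed because $\lambda_p^{\mathcal W}>0$. Since the algorithm terminates, 2) follows. ∎

### C. Counting the exchanges

By Lemma 5, once the algorithm is at a transversal it proceeds by *exchanges*, in which a most violated row replaces its partner.

*Lemma 6:* Let $c$ and $\delta$ be as in Lemma 5, and let $\epsilon$ be small enough. From any transversal containing $p$, Algorithm 1 makes at least $2^m$ exchanges.

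*Proof:* Take $\epsilon$ below every positive violation that occurs at a transversal. By (P3), the row $q$ eventually replaces $p$, and switch 0 is then in state 0. By (P4), $q$ stays from then on.

To a transversal containing $q$ we attach the values $\xi_k=l_k^{\sigma_k}(\xi_{k-1})$, where $\sigma_k$ is the state of switch $k$. They are the coordinates of $x^{\mathcal W}/\delta\in\ker\mathcal J$. Call $\xi_{k-1}$ the *input* of switch $k$. By (9), the inactive row of a switch is violated exactly when the state is 0 and the input is positive, or the state is 1 and the input is negative. We then call the switch *wrong*. Its violation is $\delta\nu_k^{1-\sigma_k}|d_k\xi_{k-1}|$.

Call a switch *engaged* if its input lies in $\{-1,1,\tau,1/\tau\}$. The violation of a wrong engaged switch is within a constant factor of $\delta|\kappa_k|$, and this factor does not depend on $\Delta$. By Table I, $|\kappa_k/\kappa_{k-1}|$ is at least a constant multiple of $|\alpha|^\Delta$. Our second requirement on $\Delta$ is that it be large enough for the following to hold:

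($*$) Of two wrong engaged switches, the later one has the strictly larger violation.

For $j=1,\dots,m$, let *group* $j$ consist of switches $3j-2$, $3j-1$ and $3j$. Its input is $\xi_{3j-3}$ and its output is $\xi_{3j}$. Suppose that its input is 1 and its states are $\sigma\sigma'\sigma''$. Its switches then have the inputs $1$, $\tau^\sigma$ and $\tau^{\sigma-\sigma'}$, so they are engaged, and its output is $\Gamma(\tau^{\sigma-\sigma'+\sigma''})$. Starting from $000$ and always exchanging the last wrong switch gives

$$
\begin{aligned}
\tau>0:&\quad000\Rightarrow001\to011\Rightarrow111,\\
\tau<0:&\quad000\Rightarrow001\to011\to010\to110\Rightarrow111\to101\to100.
\end{aligned}\tag{11}
$$

In both cases, the two steps marked $\Rightarrow$ change the output from $-1$ to $1$.

An *event of order* $j$ is an exchange in group $j$ (in switch 0 if $j=0$) that changes $\xi_{3j}$ from $-1$ to $1$ while $\xi_{3i}=1$ for all $0\le i<j$. An event of order 0 occurs, because switch 0 remains wrong until it is exchanged. We claim that an event of order $j<m$ is followed by two events of order $j+1$ before any of the switches $0,\dots,3j$ is exchanged again.

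Just before the event, switches $0,\dots,3j$ are engaged and group $j+1$ has input $-1$. If that group were not in state $000$, its first switch in state 1 would have input $-1$. This switch would be wrong and engaged, and by ($*$) the event could not take place.

Just after the event, group $j+1$ is therefore in state $000$ with input 1, and switches $0,\dots,3j+3$ are engaged. While the group has a wrong switch, the algorithm cannot stop. By ($*$), the only one of these switches that it can exchange is the last wrong switch of the group. Exchanges at later switches do not affect $\xi_0,\dots,\xi_{3j+3}$. Since the algorithm terminates, the group runs through (11), which proves the claim.

Different events of order $j$ thus give rise to disjoint pairs of events of order $j+1$. Hence there are at least $2^m$ events of order $m$. ∎

### D. Main result

*Theorem 1:* Suppose that the plant is not exceptional. There is an $N_0$, depending only on $a$, $b$ and $\omega$, with the following property. For every problem (1) with $N\ge N_0$, there are a nonempty open set $\Theta_1\subset\Theta_0$ and an $\epsilon_0>0$ such that the NNLS method takes at least $2^{N/N_0}$ iterations for all $\theta\in\Theta_1$ and all $\epsilon\in[0,\epsilon_0]$, however ties are broken. For these tolerances, its worst-case iteration count over $\Theta_0$ is $2^{\Theta(N)}$.

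*Proof:* Take $\mathcal G,h,c,\delta$ as above, and let $\nu>0$. Each sample contributes at most one oriented row to $\mathcal G$. We can therefore choose $(\hat u,\hat y)$ so that the weighted bound selected by each $g\in\mathcal G$ has slack $\nu\delta h_g$, which may be negative, and so that all other samples are zero. Put

$$
w\triangleq a(s)\hat y-b(s)\hat u,\qquad r\triangleq(\hat u,\hat y)+\nu P^{-1}(c,0).\tag{12}
$$

With $x=u-\hat u$, the dynamics give $(u,y)=(\hat u,\hat y)+Ex$. Up to an additive term, the objective of (1) becomes $\frac12x^THx-\nu c^Tx$. The selected bounds become $g^Tx\le\nu\delta h_g$. This is $\mathrm{QP}(\delta)$ scaled by $\nu$.

All other bounds have right-hand sides that stay positive and bounded away from zero as $\nu\to0$. The finitely many points $x^{\mathcal W}$ with $\mathcal W\subseteq\mathcal G$ tend to zero. For small $\nu$, the other bounds are thus strictly satisfied at these points and are never added. For the same reason (1) is strictly feasible. Since $r$ lies in the interior of $2\mathcal B$, the parameter $\theta$ lies in the interior of $\Theta_0$.

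Lemmas 5 and 6, together with (7), now give at least $2^{N/N_0}$ iterations for all sufficiently small $\epsilon$. Every conclusion about a decision of the algorithm was drawn from a finite list of strict inequalities between multipliers, step lengths and violations. These quantities are continuous in $\theta$. Keeping the values $\xi_k$ as labels of the transversals, the same argument therefore applies in a neighbourhood of $\theta$. The upper bound was noted in Section II-B. ∎

A warm start from a nearby parameter does not remove the worst case.

*Corollary 1:* Let the plant and $N$ be as in Theorem 1, and let $\epsilon=0$. There are arbitrarily close $\theta,\theta'\in\Theta_0$ such that Algorithm 1 takes at least $2^{N/N_0}$ iterations for $\theta$ when it is started from its final working set for $\theta'$.

*Proof:* Let $h'$ equal $h$, except that $h_q'=2\gamma''h_p$. Take $\delta$ and $\nu$ small enough for both $h$ and $h'$, and define $\theta$ and $\theta'$ by (12). Their distance tends to zero with $\nu$. For $h'$, every transversal containing $q$ violates $p$. By Lemma 5, the run for $\theta'$ ends at a transversal containing $p$. Now apply Lemma 6. ∎

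*Remark 1:* Some exception is necessary. For a static gain and diagonal $P$, problem (1) splits into $N$ scalar problems and the iteration count is $O(N)$. We do not claim that every exceptional plant is easy. A first-order lag is exceptional, but Theorem 1 applies to it when the input increment is taken as the bounded signal, since this adds a pole at 1.

## V. Example

Theorem 1 uses $3N$ parameters and does not quantify $\epsilon_0$. The following academic example, a Klee–Minty cube [11] in state-space form, needs no preview and can be solved in closed form. Consider

$$
\begin{aligned}
\text{minimize}\quad&\tfrac12\sum_{t=0}^{N-1}(u_t+2.5\zeta_t+r_t)^2\\
\text{subject to}\quad&\zeta_{t+1}=2\zeta_t+u_t,\qquad r_{t+1}=r_t/5,\\
&u_t\ge0,\qquad y_t\triangleq0.55(u_t+4\zeta_t)\ge0,
\end{aligned}\tag{13}
$$

with parameter $\theta=(\zeta_0,r_0)\in\mathbb R^2$. It is feasible for every $\theta$.

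*Proposition 1:* Let $\delta=10^{-N-2}$, $\theta=(-\delta,1)$ and $0\le\epsilon\le2\delta$. The NNLS method takes exactly $2^{N+1}+N-1$ iterations on (13).

*Proof:* Algorithm 1 is unaffected by an invertible affine change of variables, so we use $\zeta_1,\dots,\zeta_N$. Then $u_t=\zeta_{t+1}-2\zeta_t$ and $y_t=0.55(\zeta_{t+1}+2\zeta_t)$, and the terms in the cost are $e_t\triangleq\zeta_{t+1}+\zeta_t/2+5^{-t}$.

Let $\mathcal W$ contain one constraint for each $t<k$ and no others. For $t<k$ we have $\zeta_{t+1}=2\sigma_t\zeta_t$, where $\sigma_t=1$ if $u_t=0$ is imposed and $\sigma_t=-1$ otherwise. Thus $|\zeta_t|=2^t\delta\le0.01\cdot5^{-N}$ for $t\le k$, and $e_t=0$ for $t\ge k$, with $e_N\triangleq0$. Up to positive factors, the multipliers are given by

$$
\mu_t=e_t+e_{t+1}/2+2\sigma_{t+1}\mu_{t+1},\qquad\mu_k=0.\tag{14}
$$

For $t<k$ we have $5^t(e_t+e_{t+1}/2)\in[0.99,1.11]$. Backward induction gives $5^t\mu_t\in[0.25,1.85]$ for every choice of signs in (14). So $\mathcal W$ is stationary.

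Let $k<N$. Then $\zeta_{k+j}=(-1/2)^j\zeta_k-5^{-k}c_j$, where $c_0=0$ and $c_{j+1}=5^{-j}-c_j/2$. This gives $c_1=1$, $c_2=-0.3$, $c_3=0.19$, and $|c_j|\le0.19$ thereafter. Measure violations in units of $5^{-k}$, up to an error of at most $0.006$. Those of the $u_{k+j}$ are $c_{j+1}-2c_j$, that is, $1,-2.3,0.79$ and then at most $0.57$. Those of the $y_{k+j}$ are $0.55(c_{j+1}+2c_j)\le0.935$. Those at earlier times are within the error. So $u_k$ is added, and after $N$ iterations all input constraints are active.

Now let $k=N$. The inactive constraint at time $t$ is violated exactly when $\zeta_{t+1}<0$. Its violation is then $2^{t+2}\delta$ or $0.55\cdot2^{t+2}\delta$, which exceeds $\epsilon$. Since $2\cdot0.55>1$, the latest violated constraint is added. The line followed in Step 3 passes through the solution of (14) with the current $e$ and with $\sigma_t$ reversed. That solution is positive, so the other constraint at time $t$ is removed.

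This exchange takes two iterations and reverses the signs of $\zeta_{t+1},\dots,\zeta_N$. Read the indicators of $\zeta_1<0,\dots,\zeta_N<0$ as a binary number, most significant digit first. It starts at $2^N-1$, and each exchange decreases it by one. With the final check, the total is $N+2(2^N-1)+1$. ∎

For $N=10$ and $\epsilon=10^{-12}$, this gives 2057 iterations on a QP with 10 variables and 20 constraints.

## VI. Conclusion

For every SISO plant outside the exceptional class, MPC with input and output bounds and preview makes the NNLS method, and the equivalent dual active-set method, exponential in the horizon in the worst case. No uniformly positive definite and bounded tuning, and no bounded rescaling of the constraints, prevents this. A small iteration bound at long horizons must therefore use further information, such as a smaller parameter set or a fixed positive tolerance. Exact certification takes both into account.

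The constant $N_0$ was not optimized, and the set of hard parameters may be very small. The exceptional plants, in particular the first-order lag, remain open, as do other selection rules and the question of which plants are hard without preview.
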